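# Planning through Spectral Alignment: The Kernels That Reach Every Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

Which similarities should a world model learn in order to plan? Spectral alignment fits embeddings to a teacher kernel, and a planner then climbs the learned similarity toward a goal. We determine when this succeeds in every finite reversible environment. First, we classify the teachers obtained by continuously reweighting the transition spectrum. Those that never create a spurious maximum are exactly the temporal kernels whose profile satisfies an explicit averaging inequality. For one-step planning, the Laplacian temporal kernel tolerates exactly the tempering exponents in $[1/2,1]$. Second, we find the sharp tradeoff between rank and planning horizon. If $m$ eigenvalues exceed $1-\epsilon$ and $\mu_*$ is the smallest stationary probability, then reweighting their eigenvectors lets a planner with horizon about $\log(1/\mu_*)/(2\sqrt\epsilon)$ reach every goal in at most $2m$ rounds. The leading constant is optimal, whereas plain truncation of the successor measure can require a horizon of half the diameter. Third, for supervision within trajectories, we characterize the distributions of time lags that guarantee planning. Fixed-length clips fail and geometric lags succeed.

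## 1 Introduction

A latent world model plans by simulating a few steps and choosing the outcome most similar to the goal. When the goal lies beyond this lookahead, success depends on the shape of the similarity. A single spurious maximum can stop the planner, even if the embedding determines the state exactly.

Molin et al. (2026) make this shape a design choice. Their method, SpecWM, regresses embedding similarities onto a teacher kernel. They find that a temporal teacher plans well and that probing accuracy does not explain why. They leave open what makes planning effective and which kernels should be used.

Existing theory covers one ideal case. Molin et al. relate their target to the successor measure in the limit of long trajectories. Kong et al. (2026, Appendix B.6) show that climbing the exact successor measure reaches the goal in at most $n-1$ moves on $n$ states. These results concern one kernel at full rank. They do not address other kernels, truncated spectra, normalized embeddings or finite clips.

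We treat each of these choices and make three contributions:

1. **We classify the spectral teachers that plan, at every horizon** (Theorem 1). All of them are temporal kernels, and all succeed through the same mechanism.
2. **We determine the horizon needed at finite rank** (Theorem 3). The upper and lower bounds have the same leading constant, and a self-supervised objective attains the same order at every global optimum. Plain truncation and row normalization can each destroy the guarantee (Theorems 4 and 5).
3. **We classify the lag distributions that plan** (Theorem 6). With geometric lags and a short bandwidth, optimal unit-norm encoders find near-shortest paths to most nearby goals, in a dimension independent of the number of states (Theorem 7).

## 2 Related Work

**Navigation by potentials** uses a maximum principle to exclude spurious optima. The idea underlies harmonic path planning (Connolly et al., 1990), linearly solvable control (Todorov, 2006), spectral paths (Steinerberger, 2021) and the guarantee of Kong et al. (2026). We use it for sufficiency and prove a converse. Low-dimensional greedy embeddings can also be built from a spanning tree of a known graph (Maymounkov, 2006). Our subject is the geometry produced by spectral and temporal objectives.

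**Spectral representations for planning** commonly use commute-time weights (Shehmar et al., 2026; Hauri et al., 2026), although commute times can degenerate on large graphs (von Luxburg et al., 2014). Dubail et al. (2025) shift the successor measure in time to make it nearly low rank. They prove estimation bounds and observe better goal reaching in experiments. Our delayed teacher is the undiscounted version of their shift. We know of no earlier goal-reaching guarantee for a truncated spectral embedding in arbitrary reversible environments.

**Polynomial methods** give eigenvalue bounds on diameters and separated sets (Chung et al., 1994, 1996), bounds on codes (Delsarte, 1973), and finite-range decompositions of Green functions (Bauerschmidt, 2013). We borrow these ideas to construct a score that points toward every goal. Our classification also draws on the link between divided differences and functions preserving nonnegative matrices (Micchelli and Willoughby, 1979; Bharali and Holtz, 2008).

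**Temporal distance regression** predicts the time between two observations (Hartikainen et al., 2020). Under geometric lags, the conditional law of the connecting path is the one studied in randomized shortest paths (Saerens et al., 2009). We identify all lag distributions for which such regression supports one-step planning.

## 3 Preliminaries

An *environment* is an irreducible reversible Markov chain $P$ on $n\ge2$ states, with nonnegative eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Replacing $P$ by $(I+P)/2$ ensures nonnegativity without changing its eigenvectors. The symmetrized transition counts of any dataset define a reversible chain, so our spectral constructions apply whenever moves can be undone.

Let $\mu$ be the stationary distribution and $\mu_*=\min_x\mu(x)$. Let $\phi_1=1,\phi_2,\dots,\phi_n$ be eigenvectors, orthonormal in $L^2(\mu)$. Then

$$p_t(x,y):=\frac{P^t(x,y)}{\mu(y)}=\sum_j\lambda_j^t\phi_j(x)\phi_j(y).$$

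Distinct states are neighbors if $P(x,y)>0$, and $\rho$ denotes graph distance. Since $P(x,x)\ge\mu(x)>0$, we have $p_t(x,y)>0$ exactly when $t\ge\rho(x,y)$.

**Spectral teachers.** A *filter* $f:[0,1)\to[0,\infty)$ defines the centered, positive semidefinite teacher

$$K_f(x,y)=\sum_{j\ge2}f(\lambda_j)\phi_j(x)\phi_j(y).$$

Its spectral embedding has coordinates $\sqrt{f(\lambda_j)}\,\phi_j(x)$. Tempering replaces $f$ by $f^\alpha$, and truncation keeps the terms $j\le m$.

**Temporal kernels.** If $f(\lambda)=\sum_{t\ge0}k_t\lambda^t$ on $[0,1)$, then $K_f=\sum_t k_t(p_t-1)$. We call this a *temporal kernel* with *profile* $k$, since it gives weight $k_t$ to observations $t$ steps apart. After centering, the long-trajectory target of Molin et al. (2026, Theorem 4) has filter

$$f_\gamma(\lambda)=\frac{1+\gamma\lambda}{1-\gamma\lambda},\qquad \gamma=e^{-1/\sigma},$$

where $\sigma$ is the bandwidth of their Laplacian kernel.

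## 4 Method

**Planning.** Fix a score $s(x,g)$ and a horizon $H\ge1$. In each *round*, the planner moves to the goal $g$ if it is within distance $H$. Otherwise it moves to a state of highest score within distance $H$. Like Kong et al. (2026), we assume exact local prediction and control, which isolates the role of the score.

A *trap* is a state $x$ with $\rho(x,g)>H$ such that $s(y,g)\le s(x,g)$ whenever $\rho(x,y)\le H$. It is *strict* if this inequality is strict for $y\ne x$. Without traps, the score increases in every round until the goal is within reach.

**Building a target.** Fix $\epsilon\in(0,1)$ and let $C_H$ be the Chebyshev polynomial of the first kind of degree $H$. Put

$$q(\lambda)=\frac{C_H\big(\tfrac{2\lambda}{1-\epsilon}-1\big)}{C_H\big(\tfrac{1+\epsilon}{1-\epsilon}\big)}.$$

The *Chebyshev teacher* and the *delayed teacher* have filters

$$f_{\rm cheb}(\lambda)=\frac{q(\lambda)}{1-\lambda}\,\mathbf 1[\lambda>1-\epsilon],\qquad f_{\rm del}(\lambda)=\frac{\lambda^\tau}{1-\lambda}.$$

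The second is the temporal kernel with profile $k_t=\mathbf 1[t\ge\tau]$.

**Training the encoder.** For an encoder $h$ with values in $\mathbb R^d$, write $s_h(x,y)=\langle h(x),h(y)\rangle$. The fully specified loss is

$$\mathcal L_f(h)=\mathbb E_{\mu\otimes\mu}\big[(s_h-K_f)^2\big].$$

For a temporal kernel, this equals

$$\mathbb E_{\mu\otimes\mu}[s_h^2]-2\sum_t k_t\big(\mathbb E[s_h(x_0,x_t)]-\mathbb E_{\mu\otimes\mu}[s_h]\big)$$

up to a constant, where $(x_t)$ is a stationary trajectory. It therefore needs only ordered observations, as in the spectral contrastive loss (HaoChen et al., 2021).

The underspecified loss uses only pairs from the same trajectory. It draws a lag $t$ from a *lag distribution* $w$ and constrains $\|h(x)\|=1$:

$$\mathcal L_{w,k}(h)=\mathbb E\big[(s_h(x_0,x_t)-k_t)^2\big].$$

Its regression target is the symmetric function

$$R(x,g)=\mathbb E[k_t\mid x_0=x,\ x_t=g]=\frac{\sum_t w_tk_tP^t(x,g)}{\sum_t w_tP^t(x,g)},$$

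defined wherever the denominator is positive. The population objective of Molin et al. is the case $k_t=\gamma^t$, with $w$ the law of $|i-j|$ for uniform indices in a clip of length $T$.

## 5 Theoretical Analysis

We begin at full rank, then consider truncation, normalization and finite clips. Appendix A contains all proofs.

### 5.1 Only temporal kernels always plan

**Theorem 1 (Classification of teachers).** *Let $f$ be a continuous filter and $H\ge1$. The following are equivalent.*

*(i) The score $K_f$ has no strict trap at horizon $H$ in any environment.*

*(ii) There is a distribution $\pi$ on $\{1,\dots,H\}$ such that, in every environment and whenever $\rho(x,g)>H$,*

$$\sum_{j=1}^H\pi_j\,\mathbb E[K_f(x_j,g)\mid x_0=x]\ \ge\ K_f(x,g).$$

*(iii) The filter is a power series $f(\lambda)=\sum_t k_t\lambda^t$ on $[0,1)$, and there is a distribution $\pi$ on $\{1,\dots,H\}$ with*

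$$k_t\le\sum_{j=1}^H\pi_jk_{t-j}\qquad\text{for all }t>H.$$

*If (iii) holds and $k_t>0$ for all large $t$, there are no traps at all. At horizon one, $K_f$ has no trap in any environment if and only if it is a temporal kernel with $k_1\ge k_2\ge\cdots$ and $k_t>0$ for all $t\ge1$.*

Statement (i) makes no reference to time and assumes only continuity, yet it forces temporal structure. Statement (ii) identifies the mechanism. Away from the goal, following the behavior for a random number of steps does not lower the expected score, and the planner does at least as well.

Mixtures of Laplacian profiles pass this test. Heat kernels $e^{-\tau(1-\lambda)}$ fail when $\tau>H+1$, since their profile is still increasing at lag $H+1$. The theorem also determines how much tempering is safe.

**Corollary 2 (The square root is critical).** *Let $\alpha>0$. The teacher with filter $f_\gamma^\alpha$ has no trap at horizon one, for every $\gamma\in(0,1)$ and every environment, if and only if $1/2\le\alpha\le1$.*

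The endpoint $\alpha=1/2$ is the exponent that Molin et al. use for their supervised kernels.

### 5.2 The tradeoff between rank and horizon

A power series cannot vanish on an interval unless it is zero. Thus no nonzero filter in Theorem 1 discards the fast modes. Discarding them has a price in lookahead, which we now determine. Set

$$\theta=\log\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\ \ge\ 2\sqrt\epsilon .$$

**Theorem 3 (Rank and horizon).** *Let $m$ be the number of eigenvalues of $P$ that exceed $1-\epsilon$.*

*(a) Suppose that*

$$H\ \ge\ \theta^{-1}\log(4/\mu_*).$$

*The Chebyshev teacher has rank $m-1$. Under this score, every state farther than $H$ from the goal has a neighbor whose score is larger by at least $1/2$. The planner reaches every goal from every start in at most $2m$ rounds.*

*(b) Let $\tau=\lceil\epsilon^{-1}\log(4/\mu_*)\rceil$ and $H\ge\sqrt{2\tau\log(8/\mu_*)}$. For every $d\ge m-1$, the score of every global minimizer of $\mathcal L_{f_{\rm del}}$ has the same margin of $1/2$ and the same bound of $2m$ rounds.*

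*(c) For all $m$, $\epsilon$ and $H$, there is an environment with these values of $m$ and $\epsilon$ in which*

$$H\ \ge\ \theta^{-1}\log\frac{\sqrt\epsilon}{m\mu_*}-2,$$

*and yet every score that depends on $x$ only through $\phi_1(x),\dots,\phi_m(x)$ has a trap at horizon $H$.*

For fixed $m$ and $\epsilon$, the worst-case horizon is therefore $\theta^{-1}\log(1/\mu_*)+O(1)$. The lower bound covers arbitrary nonlinear scores, while the upper bound uses only an inner product. Part (b) has the same order for $\epsilon\le1/2$.

The number of rounds does not depend on mixing or hitting times. It is unchanged by any perturbation of the score that is uniformly smaller than $1/4$. Moreover, one-step ascent already reaches distance $H$ from the goal, so long lookahead is needed only for the final approach.

For $m=1$, part (a) reduces to the Chebyshev bound on the diameter (Chung et al., 1994). If $\mu$ is nearly uniform and $\epsilon\asymp(m/n)^{2/\kappa}$, as on a $\kappa$-dimensional grid, the horizon is $O((n/m)^{1/\kappa}\log n)$.

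### 5.3 Truncation and normalization create traps

One might hope to obtain Theorem 3 by truncating a teacher that plans in one step at full rank. This fails for every such teacher.

**Theorem 4 (Plain truncation).** *For every sufficiently large odd $m$, there is an environment of diameter $D=(m-1)^2$ with the following properties. Theorem 3(a) applies to its top $m$ eigenvectors at horizon $O(\sqrt D\log D)$. However, the score $\sum_{j=2}^m f(\lambda_j)\phi_j(x)\phi_j(g)$ has a trap at every horizon $H\le D/2$, whenever $(1-\lambda)^2f(\lambda)$ is positive and nonincreasing on $[1/2,1)$.*

*This class contains $f_0^\alpha$ for every $\alpha\in[0,1]$ and every continuous filter $f_0$ that has no trap at horizon one in any environment.*

The class includes successor-measure, commute-time and whitened weights. The failure is a discrete form of the focusing of truncated eigenfunction expansions (Pinsky, 1994): the cutoff produces a false peak opposite the goal.

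The guarantees so far use inner products. Spectral embeddings are often compared by cosine similarity or Euclidean distance instead.

**Theorem 5 (Normalization).** *Let $f$ be any filter that is positive on some interval, and let $H\ge1$. There is an environment in which both the cosine similarity and the negative Euclidean distance of the spectral embedding of $K_f$ have a trap at horizon $H$.*

Thus no filter fixed in advance makes either of these scores safe. This does not rule out a unit-norm student that *regresses* onto a suitable target, which we consider next.

### 5.4 Supervision within trajectories

The target $R$ conditions on a pair having been sampled. The lag distribution therefore matters even when the profile is decreasing.

**Theorem 6 (Classification of lag distributions).**

*(a) Suppose $w_t>0$ for all $t\ge0$, and put $r_t=w_{t+1}/w_t$. The score $R$ has no trap at horizon one, for every environment and every bounded, strictly decreasing $k$, if and only if*

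$$r_i\le r_t\qquad\text{whenever }1\le i\le t-2 .$$

*(b) Suppose $w$ has support $\{0,\dots,T-1\}$. For every strictly decreasing $k$ and every $H\le T/2-1$, there is an environment in which $R$ has a strict trap at distance $H+1$ from the goal.*

Every log-convex lag distribution satisfies (a), including geometric laws, their mixtures and power laws. Part (b) covers the values $T=23$ and $H=5$ used by Molin et al. Its cause is censoring. A state can appear close to the goal because only its luckiest trajectories arrive before the clip ends.

Geometric lags also give short paths. Let $p_*$ be the smallest transition probability between neighbors.

**Theorem 7 (Planning with a unit-norm student).** *Let $w_t=(1-\beta)\beta^t$ and $k_t=\gamma^t$, with $\beta\in(0,1)$ and $\gamma=e^{-1/\sigma}$.*

*(a) One-step planning on $R$ reaches $g$ from $x$ in at most $\big(1+\sigma\log(1/p_*)\big)\rho(x,g)$ steps.*

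*(b) Suppose $\gamma\le p_*/2$, and let $h$ be any global minimizer of $\mathcal L_{w,k}$ in dimension $d$. For each integer $L\ge1$, there is a set of goals of $\mu$-measure at least $1-C^L/d$ with the following property. From every $x$ with $\rho(x,g)\le L$, one-step cosine planning reaches $g$ in at most $3\rho(x,g)$ steps. The constant $C$ depends only on $\beta$, $\gamma$ and $p_*$.*

## 6 Conclusion

We have characterized the spectral teachers and lag distributions that guarantee planning in reversible environments, and found the lookahead needed at finite rank. The results suggest three changes in practice: delay or reweight a teacher before truncating it, compare spectral embeddings by inner product, and sample lags geometrically.

The negative results are worst-case statements and do not predict failure on a particular benchmark. The positive results concern population objectives with exact local control. They do not cover centering within clips, the prediction loss of SpecWM, or irreversible dynamics. Theorem 7(b) needs a short bandwidth and a dimension exponential in the planning range. We have not tested the proposed changes experimentally.

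## A Full Proofs

### A.1 Proof of Theorem 1

Set $f(1)=0$, so that $K_f(x,g)=f(P)(x,g)/\mu(g)$. For a finite set $A$ of real numbers, $\psi[A]$ denotes the divided difference of $\psi$ at the points of $A$. We use three classical facts.

- **Triangular matrices** (Higham, 2008, Theorem 4.11). If $U$ is upper triangular with distinct diagonal entries and $x<y$, then
$$\psi(U)_{xy}=\sum_{x=z_0<\dots<z_r=y}U_{z_0z_1}\cdots U_{z_{r-1}z_r}\ \psi[\{U_{z_0z_0},\dots,U_{z_rz_r}\}].$$
- **Bernstein's theorem** (Widder, 1941, Chapter IV). A continuous function on $(0,1)$ whose divided differences of all orders are nonnegative is the sum there of a power series about $0$ with nonnegative coefficients.
- **Pringsheim's theorem.** A power series with eventually nonnegative coefficients and finite radius of convergence $r>0$ is singular at $r$.

A *forward chain* is an upper triangular stochastic matrix whose only absorbing state is the last one.

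**Lemma 1.1.** *Every forward chain $U$ is a limit of environments $P_\eta$ with the same undirected graph. If the diagonal entries of $U$ are distinct and positive, then $f(P_\eta)\to f(U)$ for every continuous filter $f$.*

*Proof.* After an arbitrarily small perturbation, we may assume that the diagonal entries are distinct and positive. For $x<y$, set

$$P_\eta(x,y)=(1-\sqrt\eta)\,U_{xy},\qquad P_\eta(y,x)=\eta^{\,y-x}P_\eta(x,y).$$

The off-diagonal row sums are at most $1-\sqrt\eta+n\eta<1$ for small $\eta$. Put the remaining mass on the diagonal. This chain is reversible for $\mu(x)\propto\eta^{-x}$. It is irreducible because every state is connected to the last one.

As $\eta\to0$, we have $P_\eta\to U$, so its eigenvalues converge to the diagonal entries of $U$. They are eventually simple and positive, and the largest is exactly $1$. Lagrange interpolation at the eigenvalues gives $f(P_\eta)\to f(U)$. ∎

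**(iii) implies (ii).** Let $\Pi(\lambda)=\sum_j\pi_j\lambda^j$ and write $\psi=(\Pi-1)f=\sum_t c_t\lambda^t$. By (iii), $c_t\ge0$ for $t>H$. Since $\psi\le0$ on $[0,1)$, monotone convergence shows that $\sum_t c_t$ converges to $\psi(1^-)\le0$. For $\rho=\rho(x,g)>H$, the difference between the two sides of (ii) is

$$\sum_t c_t\big(p_t(x,g)-1\big)=\sum_{t\ge\rho}c_t\,p_t(x,g)-\psi(1^-)\ \ge\ 0. \tag{1}$$

**(ii) implies (i).** The distribution $\sum_j\pi_jP^j(x,\cdot)$ is supported within distance $H$ of $x$ and gives positive mass to a neighbor of $x$. At a strict trap, the expected score would be strictly smaller than $K_f(x,g)$.

**(i) implies (iii).** Fix a set $B=\{b_0,\dots,b_{H+1}\}$ of distinct points in $(0,1/2)$. For $1\le j\le H$, define

$$Q_j(\lambda)=\prod_{l<j}\frac{\lambda-b_l}{1-b_l},\qquad \psi_j=(Q_j-1)f .$$

For each finite, possibly empty, set $A\subset(0,1)\setminus B$, put $v(A)=(\psi_j[B\cup A])_{j=1}^H$.

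*Step 1: no positive combination of the vectors $v(A)$ has all coordinates negative.* Suppose that $\sum_i a_iv(A_i)$ does, with distinct sets $A_i$ and all $a_i>0$. By continuity, we may perturb the sets to make them disjoint.

Build a forward chain that begins with a path $x_0\to\dots\to x_H$, where $x_l$ has holding probability $b_l$. From $x_H$, it branches into one route for each $i$. Route $i$ has one intermediate state for each element of $A_i$, with that element as its holding probability. All routes end at $g$. The state $g$ holds with probability $b_{H+1}$ and otherwise moves to an absorbing state. Choose the branching probabilities so that the product of the forward transition probabilities from $x_0$ to $g$ along route $i$ is $ca_i$, for some $c>0$.

Call this chain $U$. Row $x_0$ of $Q_j(U)$ is the indicator of $x_j$. The triangular formula therefore gives

$$f(U)(x_j,g)-f(U)(x_0,g)=\psi_j(U)(x_0,g)=c\sum_i a_i\,\psi_j[B\cup A_i]<0$$

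for $1\le j\le H$. The ball of radius $H$ about $x_0$ is $\{x_0,\dots,x_H\}$. By Lemma 1.1, $x_0$ is a strict trap in some environment, contradicting (i).

*Step 2: the filter is analytic.* Separate the convex cone generated by the vectors $v(A)$ from the open negative orthant. This gives a distribution $\pi^B$ such that, with $Q^B=\sum_j\pi^B_jQ_j$ and $\psi^B=(Q^B-1)f$,

$$\psi^B[B\cup A]\ge0\qquad\text{for all }A. \tag{2}$$

Define $\chi(\lambda)=\psi^B[B\cup\{\lambda\}]$ on $(0,1)\setminus B$. Then $\chi[A]=\psi^B[B\cup A]\ge0$ for every nonempty $A$. In particular, $\chi$ is convex on a dense set, so it extends continuously to $(0,1)$. The extension still has nonnegative divided differences. By Bernstein's theorem, it is a power series converging in the unit disc.

The function $\psi^B$ equals a polynomial plus $\chi(\lambda)\prod_{b\in B}(\lambda-b)$. Also $|Q^B|<1$ on $[0,1)$, because every $b_l<1/2$. Hence $f=\psi^B/(Q^B-1)$ extends holomorphically to a neighborhood of $[0,1)$. Let $k_t$ be its Taylor coefficients at $0$.

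*Step 3: the coefficients satisfy the inequality.* Let all points of $B$ tend to $0$, along a sequence for which $\pi^B$ converges to some $\pi$. Then $\psi^B\to\psi=(\Pi-1)f$ uniformly on a complex neighborhood of $0$.

Fix $t>H$. In (2), take sets $A$ of size $t-H-1$ whose points also tend to $0$. By Cauchy's formula for divided differences, the left side converges to the $t$-th Taylor coefficient of $\psi$. Thus

$$\sum_j\pi_jk_{t-j}-k_t\ge0.$$

Since $\psi$ is holomorphic near $[0,1)$, Pringsheim's theorem shows that its Taylor series converges in the unit disc. There $|\Pi|<1$, so the Taylor series of $f$ converges as well. This proves (iii).

**The remaining claims.** Suppose that $k_t>0$ for large $t$ and that (1) is an equality. Then $c_t=0$ for all $t\ge\rho$, and $\psi(1^-)=0$. The first condition makes every sufficiently late $k_t$ an average of its $H$ predecessors. Hence $k_t\ge\delta$ eventually, for some $\delta>0$. It follows that

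$$-\psi(1^-)\ge\liminf_{\lambda\to1}(1-\lambda)f(\lambda)\ge\delta,$$

a contradiction. So (1) is strict and there are no traps.

For $H=1$, condition (iii) reads $k_1\ge k_2\ge\cdots$. These coefficients are nonnegative because $f\ge0$. If one vanishes, then $f$ is a polynomial. On a long path, $K_f(\cdot,g)$ is then constant far from $g$, which gives a trap. ∎

### A.2 Proof of Corollary 2

Write

$$\Big(\frac{1+z}{1-z}\Big)^\alpha=\exp(2\alpha\operatorname{artanh}z)=\sum_t a_tz^t .$$

Every $a_t$ is positive, and $f_\gamma^\alpha$ has profile $a_t\gamma^t$. By Theorem 1, the required property holds for all $\gamma$ exactly when $u_t:=a_t-a_{t-1}\le0$ for every $t\ge2$.

With $u_0=1$, the $u_t$ are the coefficients of $u(z)=(1+z)^\alpha(1-z)^{1-\alpha}$. The identity $(1-z^2)u'=(2\alpha-1-z)u$ gives $u_2=2\alpha(\alpha-1)$ and

$$(t+1)u_{t+1}=(2\alpha-1)u_t+(t-2)u_{t-1}\qquad(t\ge2).$$

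If $1/2\le\alpha\le1$, induction gives $u_t\le0$ for all $t\ge2$. If $\alpha>1$, then $u_2>0$. If $\alpha<1/2$, then $u_3=(2\alpha-1)u_2/3>0$. ∎

### A.3 Proof of Theorem 3

Both upper bounds follow from a low-rank kernel that is negative on all distant pairs.

**Lemma 3.1.** *Let $q_2,\dots,q_M\ge0$, and suppose that*

$$Z(x,g):=\sum_{j=2}^M q_j\phi_j(x)\phi_j(g)\le-\tfrac12\qquad\text{whenever }\rho(x,g)>H.$$

*Under the score $F(x,g)=\sum_{j=2}^M\frac{q_j}{1-\lambda_j}\phi_j(x)\phi_j(g)$, every such $x$ has a neighbor whose score is larger by at least $1/2$. Moreover, planning with any score that has no trap at horizon $H$ takes at most $2M$ rounds.*

*Proof.* The first claim follows from

$$\sum_yP(x,y)F(y,g)-F(x,g)=-Z(x,g)\ge\tfrac12 .$$

For the second, $Z$ is a Gram matrix of vectors in $\mathbb R^{M-1}$. At most $M$ such vectors can have pairwise negative inner products. Hence any set of states at pairwise distance greater than $H$ has at most $M$ elements.

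Let $y_0,\dots,y_r$ be the planner's positions, up to the first one within distance $H$ of $g$. Their scores increase strictly, and $y_{i+1}$ has the highest score within distance $H$ of $y_i$. Therefore $\rho(y_i,y_j)>H$ whenever $j\ge i+2$. Counting even indices gives $\lfloor r/2\rfloor+1\le M$. The number of rounds is at most $r+1\le2M$. ∎

We also use the following consequence of $\sum_j\phi_j(x)^2=1/\mu(x)$:

$$\sum_j|\phi_j(x)\phi_j(g)|\le1/\mu_* . \tag{3}$$

**Part (a).** The polynomial $q$ has degree $H$, satisfies $q(1)=1$, and is positive on $(1-\epsilon,1]$. Since $\cosh\theta=(1+\epsilon)/(1-\epsilon)$, on $[0,1-\epsilon]$ we have

$$|q|\le\frac1{\cosh(H\theta)}\le2e^{-H\theta}\le\frac{\mu_*}2 .$$

If $\rho(x,g)>H$, then $q(P)(x,g)=0$. By (3),

$$\sum_{j=2}^m q(\lambda_j)\phi_j(x)\phi_j(g)=-1-\sum_{j>m}q(\lambda_j)\phi_j(x)\phi_j(g)\le-\tfrac12 .$$

Apply Lemma 3.1 with $M=m$.

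**Part (b).** The filter $f_{\rm del}$ is nonnegative and strictly increasing. By the Eckart–Young theorem, the score of any minimizer is $\sum_{j=2}^M f_{\rm del}(\lambda_j)\phi_j(x)\phi_j(g)$ for some choice of eigenbasis, where $M=\min(d+1,n)\ge m$.

The Carne–Varopoulos inequality (Carne, 1985) states that every reversible chain satisfies

$$P^t(x,g)\le2\sqrt{\mu(g)/\mu(x)}\;e^{-\rho(x,g)^2/(2t)}.$$

Hence $p_\tau(x,g)\le1/4$ when $\rho(x,g)>H$. For $j>m$, we also have $\lambda_j^\tau\le e^{-\epsilon\tau}\le\mu_*/4$. On distant pairs, (3) gives

$$\sum_{j=2}^M\lambda_j^\tau\phi_j(x)\phi_j(g)=p_\tau(x,g)-1-\sum_{j>M}\lambda_j^\tau\phi_j(x)\phi_j(g)\le-\tfrac12 .$$

Lemma 3.1 yields the margin. The same estimate holds with $M=m$, so the second claim of that lemma bounds the number of rounds by $2m$.

**Part (c).** Let $a=(1+\sqrt\epsilon)^2/4$ and $b=(1-\sqrt\epsilon)^2/4$. Choose $r$ with $2r\in\{H+1,H+2\}$. Define a chain $W$ on $\{-r,\dots,r\}$ in which each move toward $0$ has probability $a$ and each move away from $0$ has probability $b$. The remaining mass is on the diagonal.

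Its stationary distribution is proportional to $(b/a)^{|x|}=e^{-2\theta|x|}$. The normalizing sum is at most $\coth\theta\le\epsilon^{-1/2}$.

The operator $I-W$ acts on the differences $\phi(x+1)-\phi(x)$ by a tridiagonal matrix with diagonal $a+b$. The products of its opposite off-diagonal entries are $ab$ or $b^2$. It is therefore similar to a symmetric tridiagonal matrix with the same diagonal and off-diagonal entries of size at most $\sqrt{ab}$. By Gershgorin's theorem, its spectrum lies in

$$\big[(\sqrt a-\sqrt b)^2,\ (\sqrt a+\sqrt b)^2\big]=[\epsilon,1].$$

Thus all nontrivial eigenvalues of $W$ lie in $[0,1-\epsilon]$.

Let $V$ be the chain on $m$ labels that resamples its label uniformly with probability $\epsilon/2$ and otherwise holds. Take $P=W\otimes V$. Exactly $m$ eigenvalues exceed $1-\epsilon$, and their eigenvectors depend only on the label. Also $\mu_*\ge\sqrt\epsilon\,e^{-(H+2)\theta}/m$, which rearranges to the stated inequality.

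Choose a goal with position $r$. Any score of the permitted form depends on $x$ only through its label. The state with position $-r$ and a label of maximal score is at distance $2r>H$ from the goal, so it is a trap. ∎

### A.4 Proof of Theorem 4

Put $\ell=m-1$, which is even, and $N=\ell^2$. On $\{0,\dots,N\}$, let

$$P(x,x+1)=\frac{(x+5)(N-x)}{N(N+9)},\qquad P(x,x-1)=\frac{x(N-x+5)}{N(N+9)},$$

with the remaining mass on the diagonal. The stationary distribution is proportional to $\binom{x+4}4\binom{N-x+4}4$. Thus $\mu_*\asymp N^{-5}$, and $\mu(x)\asymp1/N$ on $[N/4,3N/4]$. All implied constants in this proof are absolute.

The eigenvectors are the Hahn polynomials with parameters $(4,4,N)$ (Koekoek et al., 2010, Section 9.5). Write $\varphi_j$ for the orthonormal one of degree $j$. Their difference equation gives the eigenvalues $1-\omega_j/\omega_N$, where $\omega_j=j(j+9)$. Their symmetry and orthogonality relations give $\varphi_j(N)=(-1)^j\varphi_j(0)$ and

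$$z_j:=\varphi_j(0)^2=\frac{2j+9}{9}\binom{j+8}{8}\prod_{i=0}^{j-1}\frac{N-i}{N+10+i}.$$

In particular, $z_j\asymp j^9$ for $1\le j\le\ell$. Theorem 3(a) applies with $\epsilon=\omega_{\ell+1}/\omega_N\asymp\ell^{-2}$, giving horizon $O(\ell\log\ell)$.

Take the goal $0$ and write $f_j=f(1-\omega_j/\omega_N)$. The truncated score is $F(x)=\sum_{j=1}^\ell f_j\varphi_j(x)\varphi_j(0)$. For large $\ell$, the retained eigenvalues exceed $1/2$, so $f_j\omega_j^2$ is nondecreasing in $j\le\ell$. Hence $f_j\le f_\ell(\ell/j)^4$, and

$$\|F\|_{L^2(\mu)}^2=\sum_{j=1}^\ell f_j^2z_j=O(f_\ell^2\ell^{10}).$$

It follows that $|F|=O(f_\ell\ell^6)$ on $[N/4,3N/4]$.

At the opposite end, $F(N)=\sum_{j=1}^\ell(-1)^jf_jz_j$. Since $N\ge j^2$, there is an absolute constant $j_0$ such that, for $j_0\le j\le\ell$,

$$\frac{f_jz_j}{f_{j-1}z_{j-1}}\ge\frac{z_j\,\omega_{j-1}^2}{z_{j-1}\,\omega_j^2}=\Big(1+\frac5j+O(j^{-2})\Big)\Big(1-\frac{2j+8}{N+j+9}\Big)\ge1+\frac2j .$$

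Pair each even term with the preceding odd term. The pairs beyond $j_0$ are nonnegative, and the last is at least a constant times $f_\ell\ell^8$. The remaining pairs total $O(f_\ell\ell^4)$ in absolute value. For large $\ell$, the value $F(N)$ therefore exceeds every value on $[N/4,3N/4]$.

A maximizer of $F$ on $[N/4,N]$ thus lies beyond $3N/4$. Its ball of radius $N/2$ is contained in $[N/4,N]$, so it is a trap for every $H\le N/2$.

For the last claim, let $f_0$ have no trap at horizon one. By Theorem 1,

$$\frac{1-\lambda}{\lambda}f_0(\lambda)=k_0\frac{1-\lambda}\lambda+k_1-\sum_{t\ge1}(k_t-k_{t+1})\lambda^t$$

is positive and nonincreasing on $(0,1)$. Multiplying by $\lambda(1-\lambda)$ shows the same for $(1-\lambda)^2f_0$ on $[1/2,1)$. Finally, $(1-\lambda)^2f_0^\alpha=\big((1-\lambda)^2f_0\big)^\alpha(1-\lambda)^{2-2\alpha}$. ∎

### A.5 Proof of Theorem 5

Let $L\ge2H+2$ be a large prime. Start from the random walk with holding probability $1/2$ on a cycle of $M=10(L-1)$ sites. Divide the cycle into ten arcs of $L-1$ sites, numbered consecutively $-4,\dots,5$.

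Replace each odd arc by $N$ parallel copies, called lanes. On entering such an arc, the walk chooses a lane uniformly. The resulting chain is an environment, with mass $1/M$ at each site of an even arc and $1/(MN)$ at each lane state. Put the goal $g$ in the middle of arc $0$.

An eigenbasis consists of the eigenvectors of the cycle together with the following functions, each supported on one odd arc:

$$\sqrt{2M/L}\,\sin(\pi iu/L)\,e(l),\qquad 1\le i<L .$$

Here $u\in\{1,\dots,L-1\}$ is the position in the arc and $l$ is the lane. The function $e$ ranges over an orthonormal basis of mean-zero functions under the uniform distribution on lanes. The eigenvalue is $\nu_i=(1+\cos(\pi i/L))/2$.

These additional eigenvectors vanish at $g$, so $K_f(x,g)$ does not depend on $N$. On even arcs, $K_f(x,x)$ is a constant $\kappa$ independent of $N$. On lanes,

$$K_f(x,x)=\kappa+(N-1)\frac{2M}L\sum_{i=1}^{L-1}f(\nu_i)\sin^2(\pi iu/L).$$

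Choose $L$ large enough that $\kappa>0$ and some $f(\nu_i)>0$. Since $L$ is prime, none of the sines vanishes. As $N\to\infty$, the cosine to $g$ therefore tends uniformly to $0$ on lanes, and the Euclidean distance tends uniformly to infinity. On even arcs, both take finitely many values independent of $N$.

Suppose that one of the two scores has no trap, and start the planner in arc $5$. A round cannot skip an arc. For one choice of sign, the planner therefore visits arcs $5,\pm4,\pm2,\pm1$ in this order, with strictly increasing scores.

For negative distance and large $N$, the last increase is impossible. For cosine similarity, the scores in arcs $\pm4$ and $\pm2$ lie between two lane scores. For large $N$, both must then equal $0$, contradicting strict increase. ∎

### A.6 Proof of Theorem 6

**Sufficiency in (a).** Let $\rho(x,g)\ge2$ and $v=R(x,g)$. This is an average of values $k_t$ with $t\ge2$, so there is a last index $t^*\ge2$ with $k_{t^*}\ge v$. Put $r=\max_{1\le i<t^*}r_i$. We claim that

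$$r\,w_t(k_t-v)>w_{t+1}(k_{t+1}-v)\qquad\text{for all }t\ge1. \tag{4}$$

For $t<t^*$, we have $r\ge r_t$ and $k_{t+1}\ge v$. For $t>t^*$, the hypothesis gives $r\le r_t$, and $k_{t+1}<v$. In both cases,

$$r(k_t-v)>r(k_{t+1}-v)\ge r_t(k_{t+1}-v).$$

For $t=t^*$, the left side of (4) is nonnegative and the right side is negative.

Multiply (4) by $P^{t+1}(x,g)$ and sum over $t\ge1$. The right side sums to zero by the definition of $v$. Write $D(y)=\sum_t w_tP^t(y,g)$. Since $P(x,g)=0$, we obtain

$$\sum_yP(x,y)\,D(y)\,\big(R(y,g)-v\big)>0 .$$

Some neighbor of $x$ therefore has a larger score.

**Necessity in (a).** Wherever its denominator is positive, $R$ is continuous in $P$ by dominated convergence. By Lemma 1.1, it suffices to construct a strict trap in a forward chain.

Suppose $r_i>r_t$ with $1\le i\le t-2$. Let $x$ move to $y$. From $y$, take two equally likely routes to $g$, of lengths $i$ and $t$. Let $g$ move to an absorbing state, and give all other states holding probability zero. For the profile $k_j=\mathbf 1[j\le i+1]$,

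$$R(x,g)=\frac{w_{i+1}}{w_{i+1}+w_{t+1}}>\frac{w_i}{w_i+w_t}=R(y,g).$$

The inequality survives adding a small multiple of $2^{-j}$ to $k_j$, which makes the profile strictly decreasing. The only neighbor of $x$ is $y$, so $x$ is a strict trap.

**Part (b).** Take a path $x_0\to\dots\to x_H$, again without holding. From $x_H$, move directly to $g$ with probability $\delta$, and otherwise follow a route of length $T-H$ to $g$. Let $g$ move to an absorbing state.

From $x_0$, the long route takes $T$ steps and is never sampled. Hence $R(x_0,g)=k_{H+1}$. For $1\le j\le H$, we have $R(x_j,g)\to k_{T-j}$ as $\delta\to0$. Since $T-j\ge H+2$, this limit is smaller than $k_{H+1}$. Fix a small $\delta>0$ and apply Lemma 1.1. ∎

### A.7 Proof of Theorem 7

**Part (a).** Let $\tau_g$ be the hitting time of $g$. The strong Markov property gives

$$R(x,g)=R(g,g)\,u(x),\qquad u(x)=\frac{\mathbb E_x[(\beta\gamma)^{\tau_g}]}{\mathbb E_x[\beta^{\tau_g}]}.$$

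Write $\rho=\rho(x,g)$. We always have $\tau_g\ge\rho$, with equality with probability at least $p_*^\rho$. Therefore

$$(\gamma p_*)^\rho\le u(x)\le\gamma^\rho. \tag{5}$$

For $x\ne g$, conditioning on the first step shows that $u(x)/\gamma$ is an average of the values $u(y)$, with weights proportional to $P(x,y)\,\mathbb E_y[\beta^{\tau_g}]$. Each planning step thus multiplies $u$ by at least $1/\gamma$. This includes the last step, since $u(g)=1$. By (5), the number of steps is at most $\rho\log(\gamma p_*)/\log\gamma$, which is the stated bound.

**Part (b).** We first bound the error of an optimal encoder. Each state has at most $1/p_*$ neighbors, and $R(x,g)\le\gamma^{\rho(x,g)}$. Hence

$$\sum_{x\ne g}R(x,g)\le\sum_{r\ge1}(\gamma/p_*)^r\le1.$$

Replacing the diagonal of $R$ by ones gives a symmetric, diagonally dominant matrix. It is therefore the Gram matrix of unit vectors $v_x$.

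We apply a standard random projection. Let $z_x=\Gamma v_x$, where $\Gamma$ has $d$ rows and independent $N(0,1/d)$ entries. For all $x,y$, the variable $\langle z_x,z_y\rangle$ has mean $\langle v_x,v_y\rangle$ and variance at most $2/d$. Normalizing both vectors changes their inner product by at most

$$\big|1-\|z_x\|\|z_y\|\big|\le\max\big(|1-\|z_x\|^2|,\ |1-\|z_y\|^2|\big),$$

whose mean square is at most $4/d$. The normalized vectors thus have mean squared error at most $12/d$ on every pair.

Let $\nu(g,x)=\mu(g)\sum_t w_tP^t(g,x)$. On unit-norm encoders, $\mathcal L_{w,k}$ differs by a constant from the left side below. Every global minimizer therefore satisfies

$$\sum_{x\ne g}\nu(g,x)\big(s_h(x,g)-R(x,g)\big)^2\le12/d . \tag{6}$$

Put $\delta=(1-\beta)\gamma^{2L}$. Call $g$ *good* if $|s_h(x,g)-R(x,g)|\le\delta/8$ whenever $1\le\rho(x,g)\le2L+1$. Each such pair has $\nu(g,x)\ge\mu(g)(1-\beta)(\beta p_*)^{2L+1}$. By (6), the goals that are not good have total measure at most

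$$\frac{768}{d\,\delta^2(1-\beta)(\beta p_*)^{2L+1}}\le\frac{C^L}d .$$

Fix a good goal. Consider a state $x$ with $u(x)\ge\gamma^{2L}$ and $\rho(x,g)\ge2$. By (5), $\rho(x,g)\le2L$, so the scores of $x$ and all its neighbors are accurate to $\delta/8$. Since $R(g,g)\ge w_0=1-\beta$, we also have $R(x,g)\ge\delta$. The state $y$ chosen by the planner therefore satisfies

$$R(y,g)\ge\frac{R(x,g)}\gamma-\frac\delta4\ge\Big(\frac1\gamma-\frac14\Big)R(x,g)\ge\gamma^{-2/3}R(x,g),$$

where the last inequality uses $\gamma\le1/2$. Thus $u$ grows by a factor of at least $\gamma^{-2/3}$ and remains above $\gamma^{2L}$. The final step into $g$ gains a factor of at least $1/\gamma$.

A start at distance $\rho\le L$ has $u\ge(\gamma p_*)^\rho\ge\gamma^{2\rho}$. Since $u\le1$, the planner arrives within $3\rho$ steps. ∎
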